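# Recovering Fine-Tuning Multiplicity from the Neighborhood of a Single Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Models fine-tuned from the same network with different seeds can disagree on the same input. The local stability measure of Hamman et al. (2025) anticipates this disagreement by perturbing the input of one model, but its guarantee assumes that the models already agree near that input. We ask when perturbing the input is equivalent to changing the seed. We prove the equivalence for deep networks that amplify one input direction exponentially faster than the others. For LoRA with a first-order optimizer, and for most small update sizes, the distribution of a prediction across seeds and the distribution of one model's predictions across a neighborhood coincide as the depth grows. The hidden layers may have any smooth architecture and need not be random. The result includes inputs on which reruns differ by order one. In a solvable network, local stability with $k$ samples misses such an input with limiting probability $1/(k+1)$, while confidence does no better than chance. In the same network, the rank correlation between infinitesimal input and weight sensitivity tends to $1$, $0.8245\ldots$ or $0$, according to the sign of the Lyapunov exponent.

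## 1 Introduction

Few-shot fine-tuning of a language model on tabular data does not produce a unique classifier. Runs that differ only in their seed can reach the same accuracy and still decide an individual case differently. Hamman et al. (2025) call this *fine-tuning multiplicity*. Measuring it directly takes many runs.

Their alternative is to fine-tune once and query the model around the input in embedding space. The resulting score, *local stability*, often has Spearman correlation above 0.8 with multiplicity measured on 40 runs. It usually does much better than the model's confidence.

It is not clear why this should work. A new seed changes the weights of every adapted layer, whereas a neighbor changes only the input. We therefore ask: *When does one model at a random neighbor behave like a new model at the original input?* Our contributions are as follows.

- **A description of the fine-tuned models near an input.** If the network amplifies one direction, then all small modifications of its layers are locally translates of one another (Theorem 1). This remains true where the output is far from linear in the perturbation.

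- **Equivalence of neighborhood sampling and retraining.** For LoRA on such a network, the neighborhood of one run recovers the whole distribution of the prediction across seeds (Theorem 2). This is our main result. It gives consistency guarantees that assume no agreement between the outputs of different runs (Corollary 1).

- **A separation of stability from confidence.** In a solvable network, inputs split into those on which all models agree and those on which two reruns almost always differ. Local stability distinguishes the two kinds, and confidence does not (Theorem 3).

- **The role of amplification.** In that network we find the limiting rank correlation between input and weight sensitivity in all three phases. It equals one exactly when the Lyapunov exponent is positive (Theorem 4).

***Related Works:*** Predictive multiplicity was formalized by Marx et al. (2020). Neighborhood scores were developed for counterfactual explanations (Hamman et al., 2023) and then for fine-tuning (Hamman et al., 2025). Banerjee et al. (2026) combine local variability with an ensemble margin. Under stability and smoothness assumptions, they show that the score of a finite ensemble approaches that of the mean model. Zanger et al. (2026) recover ensemble variance from an auxiliary network in the infinite-width limit. We know of no earlier result that identifies the distribution across seeds with the input-perturbation distribution of one ordinary run.

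Sensitivity of random networks to inputs and weights was studied by Poole et al. (2016) and Li & Saad (2020). The random walk of log gradient norms appears in Hanin & Nica (2020) and Caesar (2026). Ma & Ying (2021) use the exchange between input perturbations and first-layer perturbations. Storm et al. (2024) observe empirically that finite-time Lyapunov exponents correlate with ensemble uncertainty. In forecasting, Machete & Moroz (2012) study initial-condition spread as a remedy for model error.

Several of our tools are established. Theorem 1 is a finite-horizon shadowing statement in the tradition of Bowen (1975) and Katok (1980). Lemma 3 rests on the Littlewood–Paley square function (Stein, 1970). Wadia et al. (2021) and Melamed et al. (2023) use the fact that training does not see first-layer weights outside the span of the data. Negative moments of the distance between two trajectories are used by Baxendale & Stroock (1988).

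**Preliminaries:** A model $f=o\circ H\circ\Phi_0$ maps an embedded input $x\in\mathbb R^p$ to the probability of a fixed class. It has an input block $\Phi_0:\mathbb R^p\to\mathbb R^d$, a body $H=\Phi_L\circ\cdots\circ\Phi_1$, and a Lipschitz head $o:\mathbb R^d\to[0,1]$. The body consists of the first $L$ terms of a sequence of $C^2$ maps of $\mathbb R^d$. The first two derivatives of $\Phi_\ell$ are bounded by $\kappa_\ell\ge1$. Transformer blocks with smooth activations and regularized normalization have this form.

Limits are taken as $L\to\infty$ with the widths fixed. We write $a\lesssim b$ for $a\le e^{o(L)}b$. The symbols $O_P$ and $o_P$ denote bounds in probability.

Let $Z$ have a density on the unit ball, and let $X_1,\dots,X_k$ be independent copies of $x+\sigma Z$. The local stability of a model $F$ at $x$ is

$$
S=\frac1k\sum_{i=1}^k\big(F(X_i)-|F(x)-F(X_i)|\big)=F(x)-\frac2k\sum_{i=1}^k\big(F(x)-F(X_i)\big)_+ . \tag{1}
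$$

We call $F(x)-S$ the *stability gap*.

## 2 Multiplicity in Expanding Networks

Fix a hidden state $h_0$ and its forward pass $h_\ell=\Phi_\ell(h_{\ell-1})$. Write $J_\ell=D\Phi_\ell(h_{\ell-1})$ and $J_{s,t}=J_t\cdots J_{s+1}$, with $J_{t,t}=I$.

**Definition 1** (Expanding Pass). The pass from $h_0$ is *expanding with rates* $\lambda>\mu\ge0$ if two conditions hold. First, $L^{-1}\sum_{\ell\le L}\log\kappa_\ell$ has a finite limit. Second, there are unit vectors $v_0,v_1,\dots$ such that, with $\gamma_t=\langle v_t,J_{0,t}v_0\rangle$,

$$
\|J_{s,t}\|\lesssim e^{\lambda(t-s)},\qquad
\|J_{s,t}(I-v_sv_s^\top)\|\lesssim e^{\mu(t-s)},\qquad
e^{\lambda t}\lesssim|\gamma_t|,
$$

uniformly in $0\le s\le t\le L$.

The other directions may contract, stay neutral or expand more slowly. Layers need not be invertible. The next lemma gives a standard source of expanding passes.

**Lemma 1.** *Suppose $(J_\ell,\kappa_\ell)$ is stationary and ergodic, with $\mathbb E\log\kappa_1<\infty$. If its two largest Lyapunov exponents satisfy $\lambda_1>\max(\lambda_2,0)$, then the pass is almost surely expanding with rates $\lambda_1$ and $\max(\lambda_2,0)$.*

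**Definition 2** (Variant and Shift). A body $H'$ with layers $\Phi'_\ell$ is an *$\eta$-variant* if the supremum norm and the Lipschitz constant of each $\Phi'_\ell-\Phi_\ell$ are at most $\ell\kappa_\ell\eta$. Its *shift* along an expanding pass is

$$
\tau(H')=\sum_{\ell=1}^L\gamma_\ell^{-1}\big\langle v_\ell,(\Phi'_\ell-\Phi_\ell)(h_{\ell-1})\big\rangle .
$$

The factor $\ell\kappa_\ell$ only enlarges the class. We have $|\tau(H')|\le K\eta$, where $K=\sum_{\ell\ge1}\ell\kappa_\ell/|\gamma_\ell|$ is finite and does not depend on $L$.

**Theorem 1** (Variants Are Translates). *Let the pass from $h_0$ be expanding with rates $\lambda,\mu$, and let $\rho=\rho_L\lesssim e^{-\lambda L}$. Uniformly over $\rho$-variants $H',H''$ and $|\delta'|,|\delta''|\le\rho$,*

$$
|H'(h_0+\delta')-H''(h_0+\delta'')|\lesssim e^{\lambda L}\big|\langle v_0,\delta'-\delta''\rangle+\tau(H')-\tau(H'')\big|+\rho e^{\mu L}.
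$$

*In particular,*

$$
\sup_{|\delta|\le\rho}\big|H''(h_0+\delta)-H'\big(h_0+\delta+(\tau(H'')-\tau(H'))v_0\big)\big|\lesssim e^{-(\lambda-\mu)L}.
$$

**Interpretation.** The changes to all $L$ layers act on the neighborhood through one number. Perturbations of order $e^{-\lambda L+o(L)}$ can already change the output by order one, and the output can oscillate many times within the neighborhood. Fine-tuning moves this pattern and preserves its shape. The proofs are in App. A.

## 3 Neighborhood Sampling as a Substitute for Retraining

**Candidate Explanation: The models are close.** Hamman et al. (2025) assume that a fine-tuned model $F$ and the mean model $\bar f$ satisfy

$$
\mathbb E_X|(F-\bar f)(X)|\le\alpha_0,\qquad \mathbb E_X|\nabla(F-\bar f)(X)|\le\alpha_1,
$$

and have Hessians bounded by $\alpha_2$. They obtain $\Pr(\bar f(x)\ge S-\epsilon)\ge1-e^{-k\epsilon^2/32}$ for $\epsilon>2(\alpha_0+\alpha_1\sigma)+O(\alpha_2\sigma^2)$.

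Under these assumptions, expanding $F-\bar f$ about $X$ and averaging gives

$$
|F(x)-\bar f(x)|\le\alpha_0+\alpha_1\sigma+\alpha_2\sigma^2 . \tag{2}
$$

So the confidence $F(x)$ meets the same guarantee with probability one. The guarantee is informative only where multiplicity is already small. To explain why neighbors help, we must allow runs to disagree.

### 3.1 The Fine-Tuning Model

**Assumption 1** (Network).

- The body is fixed, or random and independent of the input block. Almost surely, the pass from Lebesgue-almost every $h_0$ is expanding. The rates may depend on $h_0$, provided the larger one is at most a constant $\lambda>0$.
- The input block is a gated unit $\Phi_0(x)=W_o\big(\phi(W_gx)\odot W_vx\big)$. Its input and hidden widths are at least two, and its weights are independent standard Gaussians. The activation $\phi$ is nonconstant and real analytic, for example GELU.

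**Assumption 2** (Fine-Tuning).

- The training set is fixed, and the test input $x$ lies outside the span of the training inputs.
- LoRA (Hu et al., 2022) replaces $W_v$ by $W_v+BA$, starting from $B=0$ and a standard Gaussian $A=A_0$ of any fixed rank. The body may be adapted in any parametrization. The matrices $W_g,W_o$ and the head are frozen.
- Each parameter increment is a measurable function of past losses and gradients, a scale $\eta$, and independent randomness.
- The final body is an $O_P(\eta)$-variant. The final adapter satisfies $\|A\|+\|B\|/\eta+\eta/\|B\|=O_P(1)$.
- The scale is drawn once, independently of the network, and is shared by all runs. Its logarithm is uniform on an interval $I_L$ with $|I_L|\to\infty$ and $\sup I_L\le-\lambda L+o(L)$.

The span condition is generic when there are fewer shots than embedding coordinates. The condition on increments includes SGD and Adam. The size conditions say that the updates have order at most $\eta$ and that the first adapter is not negligible. The last condition makes precise the phrase "for most update sizes", and $I_L$ may grow arbitrarily slowly.

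### 3.2 Theoretical Guarantees

Set $\sigma=c\eta$ for any fixed $c>0$. Let $\mathcal P$ be the sigma-field generated by the pre-trained network and $\eta$. For one run $F$, define two distributions on $[0,1]$:

- $P_{\rm seed}$ is the law of $F(x)$ given $\mathcal P$. Its mean is $\bar f(x)$. Each sample requires a new run.
- $P_{\rm loc}$ is the law of $F(x+\sigma Z)$ when only $Z$ is random. Each sample requires a forward pass.

**Theorem 2** (Neighbors Are Reruns). *Under Assumptions 1 and 2, the Wasserstein distance between these distributions satisfies*

$$
\mathbb E\,\mathsf W_1(P_{\rm seed},P_{\rm loc})\longrightarrow0 .
$$

**Corollary 1** (Consistency Guarantees). *Let $F_1,F_2,\dots$ be independent reruns. Fix $k$ and any $\epsilon>0$.*

1. *Given $\mathcal P$ and $F$, neighbors and reruns can be coupled so that $\mathbb E|F(X_i)-F_i(x)|\to0$ for each $i\le k$.*
2. *$\mathbb E[F(x)-S\mid\mathcal P,F]-2\,\mathbb E[(F(x)-F_1(x))_+\mid\mathcal P,F]\to0$ in $L^1$.*
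3. *$\liminf\Pr\big(\bar f(x)\ge S-\epsilon\big)\ge1-e^{-2k\epsilon^2}$.*
4. *$\liminf\Pr\big(F_{k+1}(x)\ge\min_{i\le k}F(X_i)-\epsilon\big)\ge k/(k+1)$.*

**Interpretation of the Guarantees.** By part 1, the Prediction Variance and Prediction Range of $k$ neighbors have asymptotically the same distribution as those of $k$ reruns. The same holds for Arbitrariness and Pairwise Disagreement, provided predictions do not accumulate at the decision threshold.

Part 2 says what local stability measures: the stability gap estimates twice the expected loss of confidence under retraining. Part 3 has the form of the earlier guarantee, with no lower limit on $\epsilon$. Part 4 concerns an actual future run. For the predicted class of a binary task, a union bound at most doubles the failure probabilities.

**Why the Distributions Agree.** By Theorem 1, neighbors and reruns sample the same one-dimensional curve. Training never sees the action of $A_0$ outside the span of the training inputs. This gives the position of a rerun on the curve a Gaussian component. Neighbors and reruns therefore sample the curve with two different densities at the same scale. Finally, a bounded function can distinguish two such densities at only a bounded number of scales on average.

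**Why Some Scales Are Excluded.** Take $d=1$, frozen layers $\Phi_\ell(h)=2h$, the head $o=(1+\sin)/2$, a small $c$, and exactly $\eta=2^{-L}$. Neighbors then see a short arc of a sine wave, and the seed moves that arc by order one. Thus $P_{\rm loc}$ continues to depend on the seed and cannot approach $P_{\rm seed}$. The proofs of Theorem 2 and Corollary 1 are in App. B.

## 4 Results for a Solvable Network

We now show that Theorem 2 covers real disagreement, and we compare stability with confidence.

**Network.** For $d\ge2$, use the random Fourier feature layers

$$
\Phi_\ell(h)=W_\ell\psi(h),\qquad\psi(h)=d^{-1/2}(\cos h,\sin h)\in\mathbb R^{2d},
$$

with independent $N(0,g^2)$ weights. The head is the logistic function of the first coordinate. Let $\xi=\log(g\chi_d/\sqrt d)$, where $\chi_d$ is the norm of a standard Gaussian vector in $\mathbb R^d$. Put $\lambda=\mathbb E\xi$ and $\varrho^2=\operatorname{Var}\xi$. The gain $g$ determines the sign of $\lambda$. When $\lambda>0$, this body satisfies Assumption 1 (App. C).

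The size conditions of Assumption 2 hold, for example, when LoRA on $W_v$ and on every $W_\ell$ takes a fixed odd number of sign-descent steps of size $\eta$, with $\operatorname{sign}(0)=1$. Indeed, every entry of $B$ is then an odd multiple of $\eta$, and the Gaussian initial factors satisfy $\sup_\ell\|A_{\ell,0}\|/\ell<\infty$.

**Comparing Local Stability to Confidence.** Choose $I_L$ of length $o(\sqrt L)$ containing $-\lambda L+b\varrho\sqrt L$, for a fixed real $b$. Define the event

$$
E_L=\{\eta\|J_{0,L-1}\|>1\}.
$$

**Theorem 3** (Stability Detects What Confidence Misses). *Use this body with $\lambda>0$, under Assumptions 1 and 2. Then $\Pr(E_L)\to\Pr(N(0,1)\le b)$, and the following hold.*

*(a) Given $E_L^c$, all nearby models agree: $\sup|F'(x')-f(x)|\to0$ in probability. The supremum covers all $|x'-x|\le\sigma$ and all models $F'$ whose body is an $L\eta$-variant and whose $W_v$ has moved by at most $L\eta$.*

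*(b) Given $E_L$, reruns differ:*

$$
\lim_{\epsilon\to0}\limsup_L\Pr\big(|F(x)-F_1(x)|\le\epsilon\mid E_L\big)=0 .
$$

*(c) The confidence $F(x)$ has the same continuous limiting law given $E_L$ and given $E_L^c$. Moreover, $\liminf\Pr(\bar f(x)<F(x)-\epsilon)>0$ for some $\epsilon>0$.*

*(d) The test $S\ge F(x)-\epsilon$ passes with limiting probability $1$ given $E_L^c$ and $1/(k+1)$ given $E_L$. Here $L\to\infty$ first and then $\epsilon\to0$.*

Part (c) shows that Corollary 1(3) fails for confidence when $k$ is large. By (b) and (2), the closeness assumption of the earlier guarantee cannot hold here with a vanishing error term.

**Rank Correlation Across Phases.** To compare all signs of $\lambda$, we pass to infinitesimal perturbations. Take $\Phi_0$ to be the identity and $Z$ to be rotation invariant. Let $F_\eta$ be obtained by adding independent $N(0,\eta^2)$ noise to every weight. Define

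$$
\mathrm{Gap}=\lim_{\sigma\to0}\sigma^{-1}\mathbb E_Z[f(x)-S],\qquad
\mathrm{PV}=\lim_{\eta\to0}\eta^{-2}\operatorname{Var}\big(F_\eta(x)\mid f\big),
$$

where $S$ is computed from $f$.

**Theorem 4** (Three Correlations). *Over the random draw of the network,*

$$
\operatorname{Spearman}(\mathrm{Gap},\mathrm{PV})\longrightarrow
\begin{cases}
1,&\lambda>0,\\[2pt]
\frac6\pi\arctan\sqrt2-1\approx0.8245,&\lambda=0,\\[2pt]
0,&\lambda<0.
\end{cases}
$$

The middle constant is the Spearman correlation between Brownian motion and its running maximum. That dependence was studied by Adès et al. (2020) and Dąbrowski & Jaworski (2021). The proofs are in Apps. C and D.

**Discussion.** When gradients grow toward the input, the first layers account for the multiplicity, and an input perturbation probes those layers. When gradients shrink toward the input, the last layers account for it, and input sensitivity says little about them. Hamman et al. (2025) report unusually rough decision boundaries in Tabular LLMs. Our results suggest that the amplification which can produce such roughness also makes local stability informative.

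**Limitations.** The results are asymptotic in depth, and Theorem 2 gives no rate. They concern updates of order at most $e^{-\lambda L+o(L)}$. In the solvable network this range contains the whole transition from consistent to inconsistent predictions, but larger updates are not covered. We have not tested whether trained Tabular LLMs are expanding. We do not filter runs by accuracy. We treat one input at a time, so the results do not cover Discrepancy. Theorem 4 uses weight noise in place of training, and its correlation is across networks, whereas the reported empirical correlations are across test inputs.

## A Proofs for Expanding Networks

### A.1 Proof of Lemma 1

Put $\lambda=\lambda_1$ and $\mu=\max(\lambda_2,0)$. We use Oseledets' theorem for possibly singular matrices (Ruelle, 1979). Under our hypotheses it says that, almost surely, the vectors $u$ with $\lim_t t^{-1}\log|J_{s,t}u|\le\lambda_2$ form a hyperplane, and every other vector has rate $\lambda$. Let $v_s$ be a unit normal to this hyperplane. Then $J_su\perp v_s$ if and only if $u\perp v_{s-1}$.

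Let $a_{s,t}$ be either $\log^+\|J_{s,t}\|$ or $\log^+\|J_{s,t}(I-v_sv_s^\top)\|$. Both are nonnegative, stationary and subadditive. By Kingman's subadditive theorem, $\lim_n\mathbb Ea_{0,n}/n$ is at most $\lambda$ in the first case and at most $\mu$ in the second.

Cut $[s,t]$ into blocks of length $n$ and average over the $n$ possible offsets. This gives

$$
a_{s,t}\le\frac1n\sum_{j=s}^{t-1}a_{j,j+n}+2n\max_{j\le L}\log\kappa_j
=(t-s)\frac{\mathbb Ea_{0,n}}n+o(L),
$$

uniformly in $s\le t\le L$, by Birkhoff's theorem. Letting $n\to\infty$ proves the first two bounds of Definition 1. Birkhoff's theorem also gives the condition on $\kappa_\ell$.

Next, $\gamma_t=\prod_{s\le t}\langle v_s,J_sv_{s-1}\rangle\ne0$. Hence $t^{-1}\log|\gamma_t|$ has a limit $\lambda_*\in[-\infty,\infty)$. Telescoping gives

$$
J_{0,t}v_0=\gamma_tv_t+\sum_{s=1}^t\gamma_{s-1}J_{s,t}(I-v_sv_s^\top)J_sv_{s-1}.
$$

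The left side grows at rate $\lambda$, and the right side at rate at most $\max(\lambda_*,\mu)$. Thus $\lambda_*\ge\lambda$, which proves the third bound. ∎

### A.2 Proof of Theorem 1

We begin with a deterministic estimate for perturbed passes.

**Lemma 2.** *Suppose that real numbers $\Lambda_0,\dots,\Lambda_T$ and $C\ge1$ satisfy, for $s\le t\le T$,*

$$
\|J_{s,t}\|\le Ce^{\Lambda_t-\Lambda_s},\qquad
\sum_{s=0}^Te^{-\Lambda_s}\le C,\qquad
\sum_{s=1}^T\kappa_se^{\Lambda_{s-1}-\Lambda_s}\le C.
$$

*Let $h'_0=h_0+n_0$ and $h'_s=\Phi_s(h'_{s-1})+n_s$, with all $|n_s|\le\rho$. Put $\delta_t=h'_t-h_t$ and $M=\max_{s\le T}e^{\Lambda_s}$. If $4C^4M\rho\le1$, then for $t\le T$,*

$$
|\delta_t|\le2C^2\rho e^{\Lambda_t},\qquad
\Big|\delta_t-\sum_{s=0}^tJ_{s,t}n_s\Big|\le4C^6M\rho^2e^{\Lambda_t}.
$$

*Proof.* Let $Q_s(\delta)=\Phi_s(h_{s-1}+\delta)-h_s-J_s\delta$, so that $|Q_s(\delta)|\le\kappa_s|\delta|^2$. Then

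$$
\delta_t=\sum_{s=0}^tJ_{s,t}n_s+\sum_{s=1}^tJ_{s,t}Q_s(\delta_{s-1}). \tag{3}
$$

The first sum has norm at most $C^2\rho e^{\Lambda_t}$. If the first claim holds before time $t$, the second sum has norm at most $4C^6M\rho^2e^{\Lambda_t}\le C^2\rho e^{\Lambda_t}$. Both claims follow by induction. ∎

To prove the theorem, fix $\alpha\in(0,1)$ and let $T=\lfloor(1-\alpha)L\rfloor$. The pass of $H'$ from $h_0+\delta'$ has errors $n'_0=\delta'$ and $n'_s=(\Phi'_s-\Phi_s)(h'_{s-1})$, all of norm $\lesssim\rho$. Lemma 2 with $\Lambda_t=\lambda t$ and $C=e^{o(L)}$ gives

$$
|\delta'_t|\lesssim\rho e^{\lambda t}\qquad(t\le T).
$$

The same holds for $H''$. Put

$$
w_t=h'_t-h''_t,\qquad
\Theta=\langle v_0,\delta'-\delta''\rangle+\tau(H')-\tau(H'').
$$

We subtract the two instances of (3) and bound the terms for $t\le T$.

*Evaluating the errors on the reference pass.* Let $\bar n_0=\delta'-\delta''$ and $\bar n_s=(\Phi'_s-\Phi''_s)(h_{s-1})$. The Lipschitz condition in Definition 2 gives $|n'_s-n''_s-\bar n_s|\lesssim\rho^2e^{\lambda s}$. Replacing $n'_s-n''_s$ by $\bar n_s$ therefore costs $\lesssim\rho^2e^{\lambda t}\lesssim\rho$.

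*The linear term.* Let $R_s=v_0v_s^\top/\gamma_s$, so that $\sum_{s=0}^LR_s\bar n_s=\Theta v_0$. The matrix $I-J_{0,s}R_s$ has norm $\lesssim1$ and range in $v_s^\perp$. Hence

$$
\|J_{s,t}-J_{0,t}R_s\|=\|J_{s,t}(I-J_{0,s}R_s)\|\lesssim e^{\mu L}\qquad(s\le t).
$$

For $s>t$ we have $\|J_{0,t}R_s\|\lesssim1$. It follows that

$$
\Big|\sum_{s=0}^tJ_{s,t}\bar n_s-\Theta J_{0,t}v_0\Big|\lesssim\rho e^{\mu L}.
$$

*The nonlinear term.* For any $u,u'$ we have $|Q_s(u)-Q_s(u')|\le\kappa_s\max(|u|,|u'|)\,|u-u'|$. The difference of the second sums in (3) is therefore

$$
\lesssim\rho e^{\lambda T}\max_{s\le T}|w_s|\lesssim e^{-\alpha\lambda L}\max_{s\le T}|w_s|.
$$

For large $L$ this can be absorbed into the left side. We obtain

$$
\max_{t\le T}|w_t|\lesssim e^{\lambda L}|\Theta|+\rho e^{\mu L}.
$$

*The last layers.* For $t>T$, use $|w_t|\le\kappa_t|w_{t-1}|+|n'_t|+|n''_t|$. If $\bar\kappa$ is the limiting average of $\log\kappa_\ell$, then $\prod_{T<t\le L}\kappa_t=e^{\alpha\bar\kappa L+o(L)}$. Thus

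$$
|w_L|\lesssim e^{\alpha\bar\kappa L}\big(e^{\lambda L}|\Theta|+\rho e^{\mu L}\big).
$$

Since $\alpha$ is arbitrary, the first claim follows. For the second, apply the first with radius $(1+2K)\rho$ and note that $\Theta=0$. ∎

## B Proof of the Theoretical Guarantees

### B.1 Most Scales Do Not Distinguish Densities

Call a sequence of random probability densities *tight* if, for each $\epsilon>0$, some compact subset of $L^1$ contains its late terms with probability at least $1-\epsilon$ each. Let $q_0$ be the standard Gaussian density on $\mathbb R^d$.

**Lemma 3.** *Let $u_L:\mathbb R^d\to[0,1]$ be measurable and possibly random. Let $h$ have a fixed density, and let $\eta$ be as in Assumption 2. Suppose $u_L,h,\eta$ are independent, and put*

$$
U_L(q)=\int u_L(h+\eta z)q(z)\,dz .
$$

*Then $U_L(q_L)-U_L(q_0)\to0$ in probability for every tight sequence $q_L$, however it depends on $u_L,h,\eta$.*

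*Proof.* Let $m$ be smooth and compactly supported, with integral zero. Then $|\hat m(w)|\le C_m\min(|w|,|w|^{-1})$. So $\int_0^\infty|\hat m(\eta w)|^2\,d\eta/\eta$ is bounded uniformly in $w$. By Plancherel's theorem, every $u\in L^2$ satisfies

$$
\int_0^\infty\!\!\int\Big|\int u(h+\eta z)m(z)\,dz\Big|^2dh\,\frac{d\eta}\eta\le C'_m\|u\|_2^2 .
$$

Let $\Omega_R$ be the event that $|h|\le R$ and the density of $h$ at $h$ is at most $R$. On this event, for large $L$, we may replace $u_L$ by its restriction to the ball of radius $R+1$. Hence

$$
\mathbb E\big[U_L(m)^2\,\mathbf 1_{\Omega_R}\big]\le C_{m,R}/|I_L|\to0 .
$$

Letting $R\to\infty$ shows that $U_L(m)\to0$ in probability.

The functional $U_L$ is 1-Lipschitz on $L^1$. By approximation, $U_L(q-q_0)\to0$ in probability for each fixed density $q$. A finite net makes this uniform over any compact set of densities. Tightness finishes the proof. ∎

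### B.2 Proof of Theorem 2

Write $a=W_gx$, $y=\phi(a)\odot W_vx$ and $h_0=W_oy$. The state $h_0$ has a density and is independent of the body, so its pass is almost surely expanding. The hyperplane $v_s^\perp$ is exactly the set of vectors that grow below the top rate. Thus the $v_s$ can be chosen measurably, and they do not depend on $L$.

Put $v=v_0$ and

$$
\zeta=\phi(a)\odot W_o^\top v,\qquad
\omega=D\Phi_0(x)^\top v,\qquad
\Gamma(s)=o\big(H(h_0+sv)\big).
$$

Let $\nu$ be the law of $o(H(h_0+\eta G))$ given $\mathcal P$, where $G$ is standard Gaussian. We show that both $P_{\rm seed}$ and $P_{\rm loc}$ approach $\nu$.

**Step 1: Reduction to a curve.** Let $H'$ and $\Phi'_0$ be the fine-tuned body and input block. Uniformly in $|z|\le1$, Taylor's formula gives $\Phi'_0(x+\sigma z)-h_0=O_P(\eta)$ and

$$
\langle v,\Phi'_0(x+\sigma z)-h_0\rangle=\langle\zeta,BAx\rangle+\sigma\langle\omega,z\rangle+O_P(\eta^2).
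$$

Define $\theta=\tau(H')+\langle\zeta,BAx\rangle$, which is $O_P(\eta)$. Apply Theorem 1 with $\rho_L=Le^{\sup I_L}$. The mismatch $O_P(\eta^2)$ remains negligible after multiplication by $e^{\lambda L+o(L)}$. Hence, in probability,

$$
\sup_{|z|\le1}\big|F(x+\sigma z)-\Gamma(\theta+\sigma\langle\omega,z\rangle)\big|\to0, \tag{4}
$$

$$
\sup_{|z|\le L}\big|o(H(h_0+\eta z))-\Gamma(\eta\langle v,z\rangle)\big|\to0. \tag{5}
$$

**Step 2: Averages along the curve.** Fix a 1-Lipschitz $\varphi:[0,1]\to[0,1]$. We claim that every tight sequence $q_L$ of densities on $\mathbb R$ satisfies

$$
\int\varphi(\Gamma(\eta s))\,q_L(s)\,ds-\nu(\varphi)\to0\quad\text{in probability}. \tag{6}
$$

Lift $q_L$ to the density on $\mathbb R^d$ that is $q_L$ along $v$ and standard Gaussian on $v^\perp$. The lift is continuous in $(q_L,v)$, so the lifted densities are tight. In particular, their mass outside $|z|\le L$ tends to zero in probability. Now apply (5) and Lemma 3 with $u_L=\varphi\circ o\circ H$.

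**Step 3: What training sees.** Let $\Pi$ project onto the span of the training inputs, and put $x_\perp=(I-\Pi)x\ne0$. Let $\mathcal T$ be generated by the body, $\eta$, $W_o$, $W_g\Pi$, $W_v\Pi$, $A_0\Pi$, and all randomness of the run other than $A_0$.

The forward pass on a training input $x_i$ uses the input block only through $W_o$, $B$, $W_gx_i$, $W_vx_i$ and $Ax_i=A_0\Pi x_i+(A-A_0)x_i$. If $g_i$ is the gradient of its loss at the adapter output, the gradients in $B$ and $A$ are $g_i(Ax_i)^\top$ and $B^\top g_ix_i^\top$. By induction over the training steps, $B$, $A-A_0$ and $H'$ are $\mathcal T$-measurable.

The vector $A_0x_\perp$ is independent of $\mathcal T$ and $\mathcal P$ jointly. Given both, $\theta$ is therefore Gaussian, with mean $O_P(\eta)$ and standard deviation $|x_\perp|\,|B^\top\zeta|$.

**Step 4: This Gaussian is not degenerate.** We show that $\|B\|/|B^\top\zeta|=O_P(1)$, although $B$ depends on the network.

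All coordinates of $y$ are nonzero almost surely. Given the body, $y$ and $h_0$, column $j$ of $W_o$ is Gaussian with covariance $(1-y_j^2/|y|^2)I\ne0$, while $v$ is fixed. So all coordinates of $W_o^\top v$ are nonzero almost surely.

Given $\mathcal T$, the pair $(a,W_vx)$ has a density because $x_\perp\ne0$. Hence $(a,y)$ has a density, and $v$ is a function of $y$. Fix $y$ for which all coordinates of $W_o^\top v$ are nonzero. For every $w\ne0$, the function

$$
a\longmapsto\langle w,\zeta\rangle=\sum_jw_j(W_o^\top v)_j\,\phi(a_j)
$$

is analytic and nonconstant, so its zero set is null. By Fubini's theorem, the conditional law of $\zeta$ almost surely gives zero mass to every hyperplane through the origin. Compactness of the unit sphere then yields

$$
\sup_{|w|=1}\Pr\big(|\langle w,\zeta\rangle|\le\epsilon\mid\mathcal T\big)\to0\quad\text{almost surely as }\epsilon\to0 .
$$

This conditional law does not depend on $L$. Take $w$ to be a top left singular vector of $B$. It is $\mathcal T$-measurable, and $|B^\top\zeta|\ge\|B\|\,|\langle w,\zeta\rangle|$. The claim follows by dominated convergence.

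**Step 5: Reruns.** Given $\mathcal T$ and $\mathcal P$, the variable $\theta/\eta$ has a Gaussian density. By Steps 3 and 4, its mean, variance and inverse variance are $O_P(1)$. These densities are therefore tight. Equation (4) at $z=0$ and equation (6) give

$$
\mathbb E[\varphi(F(x))\mid\mathcal T,\mathcal P]-\nu(\varphi)\to0\quad\text{in }L^1 .
$$

Conditioning on $\mathcal P$ gives $P_{\rm seed}(\varphi)-\nu(\varphi)\to0$ in $L^1$.

**Step 6: Neighbors.** Choose a unit vector $u\perp x$. Then $\langle\omega,u\rangle$ equals $\langle\zeta,W_vu\rangle$ plus a term determined by the body, $W_o$, $W_g$ and $W_vx$. The Gaussian vector $W_vu$ is independent of these, and $\zeta\ne0$. So $\omega\ne0$ almost surely.

When only $Z$ is random, $c\langle\omega,Z\rangle$ therefore has a density that does not depend on $L$. Its translates by $\theta/\eta=O_P(1)$ are tight, since $L^1$ is separable and complete and translation is continuous. Equations (4) and (6) give $P_{\rm loc}(\varphi)-\nu(\varphi)\to0$ in $L^1$.

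Finally, the 1-Lipschitz maps $[0,1]\to[0,1]$ have finite nets in the supremum norm. Kantorovich duality gives

$$
\mathbb E\,\mathsf W_1(P_{\rm seed},\nu)+\mathbb E\,\mathsf W_1(P_{\rm loc},\nu)\to0, \tag{7}
$$

which proves the theorem. ∎

### B.3 Proof of Corollary 1

For part 1, use independent quantile couplings of $P_{\rm loc}$ and $P_{\rm seed}$. Part 2 then follows from (1). For part 3,

$$
S\le\frac1k\sum_iF(X_i)=\frac1k\sum_iF_i(x)+o_P(1).
$$

Given $\mathcal P$, the $F_i(x)$ are independent, lie in $[0,1]$ and have mean $\bar f(x)$. Apply Hoeffding's inequality at any $\epsilon'<\epsilon$ and let $\epsilon'\uparrow\epsilon$. For part 4, exchangeability shows that $F_{k+1}(x)$ is strictly below all of $F_1(x),\dots,F_k(x)$ with probability at most $1/(k+1)$. ∎

## C Proof of Theorem 3

**The Jacobians.** The vector $\psi(h)$ and the columns of $\sqrt d\,D\psi(h)$ are orthonormal. Given the earlier layers, $h_\ell$ is therefore $N(0,g^2I)$, and $J_\ell$ is an independent matrix with independent $N(0,g^2/d)$ entries.

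Take $\kappa_\ell=1+\|W_\ell\|$. By rotation invariance, the pairs $(J_\ell,\kappa_\ell)$ are i.i.d. Their Lyapunov exponents are the distinct numbers $\mathbb E\log(g\chi_{d-i+1}/\sqrt d)$ for $1\le i\le d$ (Newman, 1986). Lemma 1 and Fubini's theorem give the condition on the body in Assumption 1.

Let $\mathbf e$ be the first basis vector. Then $\Lambda_t=\log|J_{0,t}\mathbf e|$ is a random walk with step law $\xi$. The matrix $J_{s,t}$ is rotation invariant and independent of $J_{0,s}\mathbf e$. A coordinate of a uniform unit vector lies within $L^{-3}$ of zero with probability $O(L^{-3})$. By a union bound, with probability tending to one,

$$
\|J_{s,t}\|\le L^3e^{\Lambda_t-\Lambda_s}\qquad\text{for all }s\le t\le L .
$$

Also $\sum_se^{-\Lambda_s}<\infty$ almost surely. Finite second moments give

$$
\max_{s\le L}\big(\log\kappa_s+|\Lambda_s-\Lambda_{s-1}|\big)=o_P(\sqrt L).
$$

So the three displayed hypotheses of Lemma 2 hold with probability tending to one, for a deterministic $C=e^{o(\sqrt L)}$.

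The positive drift gives $\max_{s\le L}\Lambda_s-\Lambda_L=O_P(1)$. By the central limit theorem, $(\log\eta+\Lambda_{L-1})/(\varrho\sqrt L)$ converges to $N(b,1)$. This proves the limit of $\Pr(E_L)$. It also shows that, for small $\alpha>0$ and outside an event of limiting probability $O(\alpha)$,

$$
\eta\max_{s\le L}e^{\Lambda_s}\le e^{-\alpha\sqrt L}\ \text{ on }E_L^c,\qquad
\eta e^{\Lambda_{L-1}}\ge e^{\alpha\sqrt L}\ \text{ on }E_L. \tag{8}
$$

**Part (a).** Apply Lemma 2 with $T=L$ and $\rho=L^2\eta\max_{\ell\le L}\kappa_\ell$. With probability tending to one, this radius covers all the stated inputs and models. By (8), their final hidden states lie within $e^{-\alpha\sqrt L+o_P(\sqrt L)}$ of $h_L$. Now let $\alpha\to0$.

**Part (b).** Let $Y_i=o(H(h_0+\eta G_i))$ for independent standard Gaussians $G_0,G_1,\dots$. Given $\mathcal P$, these are independent samples from $\nu$. Since $E_L\in\mathcal P$, equation (7) reduces the claim to

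$$
\lim_{\epsilon\to0}\limsup_L\Pr\big(E_L,\ |Y_0-Y_1|\le\epsilon\big)=0. \tag{9}
$$

Let $h^0_t,h^1_t$ be the two passes, and put $r_t=|\psi(h^0_t)-\psi(h^1_t)|$. This is a Markov chain on $(0,2]$, with

$$
r_{t+1}^2=\frac4d\sum_{j=1}^d\sin^2(gr_tN_j/2)
$$

for fresh standard Gaussians $N_j$. As $r_t\to0$, the ratio $r_{t+1}/r_t$ converges in law to $e^\xi$.

Integrating separately over each period gives $\mathbb E|\sin(sN_1)|^{-1/2}\le C_gs^{-1/2}$ for $0<s\le g$. Hence $\mathbb E[(r_t/r_{t+1})^{1/2}\mid r_t]$ is uniformly bounded. Since $\mathbb E\xi>0$, we can choose $\beta\in(0,1/2)$ with $\mathbb Ee^{-\beta\xi}<1$. Uniform integrability gives constants $\vartheta<1$ and $C_1$ such that

$$
\mathbb E[r_{t+1}^{-\beta}\mid r_t]\le\vartheta r_t^{-\beta}+C_1. \tag{10}
$$

Fix $\alpha'>0$, and let $T$ be the first time that $\eta e^{\Lambda_t}\ge e^{-\alpha'\sqrt L}$. This is a stopping time for the filtration generated by $h_0,\eta,G_0,G_1$ and the successive layers. On the second event in (8), the following statements hold outside a set of vanishing probability.

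- The overshoot is $o_P(\sqrt L)$, so $\eta e^{\Lambda_T}\le e^{-\alpha'\sqrt L/2}$.
- The walk climbs at least $\alpha\sqrt L$ after time $T$. By the strong Markov property and the law of large numbers, $L-1-T\ge\alpha\sqrt L/(2\lambda)$.
- Since $G_0-G_1$ is independent of $J_{0,T}$, we have $|J_{0,T}(G_0-G_1)|\ge e^{\Lambda_T}/L$. Lemma 2 with $\rho=L\eta$ then gives $|h^0_T-h^1_T|\ge\eta e^{\Lambda_T}/(2L)$ and shows that this distance tends to zero. Thus $r_T\ge e^{-2\alpha'\sqrt L}$.

The bounds on $L-1-T$ and $r_T$ are determined at time $T$. Where they hold, iterating (10) bounds the conditional expectation of $r_{L-1}^{-\beta}$ by

$$
\vartheta^{\alpha\sqrt L/(2\lambda)}e^{2\beta\alpha'\sqrt L}+\frac{C_1}{1-\vartheta}.
$$

Choose $\alpha'$ small enough that the first term vanishes. Markov's inequality, followed by $\alpha\to0$, gives

$$
\limsup_L\Pr(E_L,\ r_{L-1}\le r)\le\frac{C_1r^\beta}{1-\vartheta}.
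$$

Given everything before layer $L$, both logits are $N(0,g^2)$ and their difference is $N(0,g^2r_{L-1}^2)$. The logistic function has derivative bounded below on compact sets. This proves (9).

**Part (c).** The logit of $Y_0$ is $N(0,g^2)$ independently of $E_L$. Equation (7) transfers this to $F(x)$ in the limit. Also,

$$
\mathbb E\big(F(x)-\bar f(x)\big)_+=\tfrac12\mathbb E|F(x)-\bar f(x)|\ge\tfrac14\mathbb E|F(x)-F_1(x)| .
$$

The right side is bounded away from zero by part (b). Since predictions lie in $[0,1]$, the second claim follows.

**Part (d).** The claim on $E_L^c$ follows from part (a). For $E_L$, use (7) to couple $(F(x),F(X_1),\dots,F(X_k))$ with $(Y_0,\dots,Y_k)$ up to $o_P(1)$. By (9), we may assume in the stated limit that the $Y_i$ differ pairwise by more than $k\epsilon$. Equation (1) then shows that the test passes exactly when $Y_0$ is the smallest. By exchangeability given $\mathcal P$, this has limiting probability $1/(k+1)$. ∎

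## D Proof of Theorem 4

Let $D_\ell$ be the norm of the gradient of the output with respect to $h_\ell$. By (1), $\mathrm{Gap}=D_0\,\mathbb E|\langle\mathbf e,Z\rangle|$. Since $|\psi|=1$, the weight noise adds an independent $N(0,\eta^2I)$ vector at each layer. Hence $\mathrm{PV}=\sum_{\ell=1}^LD_\ell^2$.

By the description of the Jacobians in App. C, $\Sigma_j=\log(D_{L-j}/D_L)$ is a random walk with step law $\xi$. It is independent of $D_L$, which has a fixed continuous law. Up to an additive constant in the first expression,

$$
\log\mathrm{Gap}=\log D_L+\Sigma_L,\qquad
\tfrac12\log\mathrm{PV}=\log D_L+\tfrac12\log\sum_{j=0}^{L-1}e^{2\Sigma_j}.
$$

Spearman correlation is invariant under increasing transformations. It is also continuous under weak convergence when the limiting marginals are continuous.

**Case $\lambda>0$.** Reversing the walk shows that both expressions equal $\Sigma_L+O_P(1)$. After centering and scaling they converge to the same Gaussian variable. The correlation tends to $1$.

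**Case $\lambda<0$.** The series converges, so the second expression is approximated by a function of $D_L$ and finitely many steps. Its limit has a continuous law. The variable $(\Sigma_L-\lambda L)/\sqrt L$ is asymptotically independent of any such function. The correlation tends to $0$.

**Case $\lambda=0$.** The second expression is $\max_{j<L}\Sigma_j+O_P(\log L)$. By Donsker's theorem, the pair divided by $\varrho\sqrt L$ converges to $(\mathsf B,\mathsf M)$, the endpoint and maximum of Brownian motion on $[0,1]$.

Let $N_1,N_2$ be independent standard Gaussians, and recall that $\mathsf M$ has the law of $|N_2|$. By the reflection principle, the Spearman correlation is

$$
6\,\mathbb E\big[\operatorname{sgn}(\mathsf B-N_1)\mathbf 1\{\mathsf M>|N_2|\}\big]
=12\,\mathbb E\big[\big(\operatorname{sgn}(\mathsf B-N_1)+\operatorname{sgn}(2N_2-\mathsf B-N_1)\big)\mathbf 1\{\mathsf B>N_2>0\}\big].
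$$

For a centered Gaussian triple with correlations $c_{ij}$, the orthant formula gives

$$
\mathbb E\big[\operatorname{sgn}(V_3)\mathbf 1\{V_1>0,V_2>0\}\big]=\frac{\arcsin c_{13}+\arcsin c_{23}}{2\pi}.
$$

Take $V_1=N_2$ and $V_2=\mathsf B-N_2$. The two choices of $V_3$ have $(c_{13},c_{23})$ equal to $(0,\tfrac12)$ and $(\sqrt{2/3},-\sqrt3/2)$. The correlation is therefore

$$
\frac6\pi\Big(\frac\pi6+\arcsin\sqrt{2/3}-\frac\pi3\Big)=\frac6\pi\arctan\sqrt2-1 .
$$

∎
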